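# MarginPredict: A Meta-Algorithm That Attains the Exact Trade-off Between Correctness and Refusals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A refusing meta-algorithm withholds some outputs of a base predictor in order to keep the error rate of the others near a target $\epsilon$. SafePredict, due to Kocak, Ramirez, Erkip and Shasha, exceeds its error budget by $O(\sqrt{T^*})$ after $T^*$ predictions, and refuses finitely often if the base predictor stays under budget by a linear margin. We determine exactly how far these guarantees can be improved. For concave nondecreasing $f$ and $h$, an excess of at most $f(T^*)$ on all data is compatible with finitely many refusals at margin $h(t)$ if and only if $\sum_t (f(t)+h(t))\,t^{-3/2}=\infty$. An explicit algorithm, *MarginPredict*, attains every such pair. For every other pair, the fraction of points predicted can be forced arbitrarily close to zero. An adaptive version keeps these guarantees and, without knowing the horizon, minimizes the number of refusals after a change point up to a doubly logarithmic term.

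## 1 Introduction

When a wrong prediction is costly, it can be better to give no prediction. Kocak, Ramirez, Erkip and Shasha [1] showed that refusals can control the error rate of any online predictor on any data. Their meta-algorithm, SafePredict, is *valid*: its error rate after $T^*$ predictions is at most $\epsilon+O(1/\sqrt{T^*})$. It is also *efficient*: it refuses finitely often if the long-run error rate of the base predictor is strictly below $\epsilon$.

The two properties compete, because an algorithm that stops refusing on weak evidence can be lured into errors. We show that a single series test decides which levels of validity and efficiency can hold together. Both guarantees of SafePredict can be improved at once, and a margin smaller than the $\sqrt t$ fluctuations of a coin is enough for refusals to stop.

### 1.1 Prior Work

Classification with refusals goes back to Chow [2]. We use the online model of [1], which is the closest earlier work.

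In the language of expert advice, the excess error is the regret to an expert that always refuses and is charged $\epsilon$ per round. Even-Dar et al. [3], Kapralov and Panigrahy [4] and Sani et al. [5] keep the regret to a designated baseline constant, with regret of order $\sqrt{T\log T}$ to the alternative. Andoni and Panigrahy [6] study exact trade-offs of this kind. A constant excess is therefore not new by itself. These regret bounds, however, do not say when refusals stop, and they are uninformative at margins below $\sqrt{T\log T}$. From [4] we borrow the use of an integrated betting function as a potential.

Two recent methods choose among confidence thresholds. Lee, Jung and Park [7] obtain an $O(\sqrt T)$ excess under adversarial bandit feedback. Khosravi and Huo [8] obtain a square-root excess and an order-optimal certification time, under monotonicity and stability assumptions on the risk. Both bound the realized excess with high probability. Like [1], we treat one base predictor with full feedback, and we make no claim about bandit feedback.

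Our series is familiar in probability. It is the test of Dvoretzky and Erdős [9], and it governs random walks above moving boundaries [10], [11]. Our converse combines the integrability criterion from that literature with Ville's device of choosing a path along which a martingale is monotone (see [12]). Our positive result has no random walk behind it and holds for individual sequences.

The adaptive algorithm uses Page's CUSUM statistic [13], in the mixture form of Shin, Ramdas and Rinaldo [14]. Its lower bound adapts the change-of-measure method of Lai [15]; see Ram and Ramdas [16] for sharp detection delays with bounded data. Those works constrain the false alarms of a stopping rule. Here the constraint is on cumulative loss and must hold on every sequence.

### 1.2 Contributions

1. We give a necessary and sufficient condition for validity and finitely many refusals to be compatible (Corollary 3.6). The table shows three cases, with $a>0$ arbitrary.

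| | Excess error rate | Margin at which refusals stop |
|---|---|---|
| SafePredict [1] | $O(1/\sqrt{T^*})$ | linear in $t$ |
| MarginPredict | $c/T^*$, any $c>0$ | $\sqrt t/\log t$ |
| MarginPredict | $O(1/(\sqrt{T^*}\log T^*))$ | $0$ |
| No algorithm | $O(1/(\sqrt{T^*}\log^{1+a}T^*))$ | $\sqrt t/\log^{1+a}t$ |

2. For each polynomial validity rate, we find the least possible number of refusals after a change point, including its leading constant (Theorems 4.3 and 4.4). One horizon-free algorithm attains it for all change times and all gaps, and also keeps the guarantees above.

Section 2 sets up the problem. Section 3 presents MarginPredict and the converse. Section 4 treats change points, and Section 5 concludes.

### 1.3 Notation

Logarithms are natural, and $z_+=\max\{z,0\}$.

| Notation | Description |
|---|---|
| $\epsilon$, $\sigma^2$ | Target error rate in $(0,1)$, and $\epsilon(1-\epsilon)$ |
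| $l_t$ | Loss of the base predictor, in $[0,1]$ |
| $x_t$, $S_t$ | Saving $\epsilon-l_t$, and $\sum_{s\le t}x_s$ |
| $w_t$ | Probability of predicting in round $t$ |
| $T^*$, $V^*$ | $\sum_{t\le T}w_t$, and $\sum_{t\le T}w_t(1-w_t)$ |
| $L_T^*$ | Expected loss $\sum_{t\le T}w_tl_t$ |
| $f$, $h$ | Error allowance, and margin |

## 2 Problem Setup and Background

### 2.1 Problem Formulation

In round $t$, a meta-algorithm computes $w_t\in[0,1]$ as a function of $l_1,\dots,l_{t-1}$. It emits the base prediction with probability $w_t$, and then observes $l_t$ whether or not it refused. In [1] it may also see the objects and the base predictions. Our lower bounds cover that case, since those inputs can be held constant.

Throughout, $f,h:[0,\infty)\to[0,\infty)$ are concave and nondecreasing, and $f(0)>0$.

**Definition 2.1.** A meta-algorithm is *$f$-valid* if $L_T^*\le\epsilon T^*+f(T^*)$ for every loss sequence and every $T$.

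**Definition 2.2.** A loss sequence has *margin $h$* if $\inf_t\,(S_t-h(t))>-\infty$.

In particular, a sequence has margin $h$ if $\sum_{s\le t}l_s\le\epsilon t-h(t)$ for all large $t$. As in [1], the *efficiency* of an algorithm is $T^*/T$.

### 2.2 SafePredict and Standard Tools

Theorems 3.1 and 3.6 of [1] give $L_T^*\le\epsilon T^*+O(\sqrt{1+V^*})$ for $\epsilon<1/2$, where $V^*\le T^*$. Theorem 3.5 of [1] gives $\sum_t(1-w_t)<\infty$ when $\liminf S_t/t>0$. These are the results we improve; our proofs do not use them.

We need three standard facts.

- *Ville's inequality.* A nonnegative supermartingale that starts at $1$ ever reaches $z$ with probability at most $1/z$.
- *Bernoulli relative entropy.* It satisfies $2\Delta^2\le \mathrm{kl}(\epsilon-\Delta\,\|\,\epsilon)\le\Delta^2/\sigma^2$ for $0<\Delta\le\epsilon$.
- *Summation.* For nondecreasing $F\ge0$, exchanging the order of summation gives

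$$\sum_{t\ge1}\frac{F(t)}{t^{3/2}}<\infty\iff\sum_{t\ge1}\frac{F(t)-F(t-1)}{\sqrt t}<\infty. \tag{1}$$

## 3 Reliable Prediction at the Smallest Margin

MarginPredict regards $h$ as a rising floor under $S_t$. While the floor holds, each rise locks in some savings. The algorithm spends these, together with the growth of its allowance, on raising the prediction probability. When the floor breaks, it restarts with a smaller probability.

Define

$$f_t=\min\{1,f(t)-f(t-1)\},\qquad h_t=\min\{1,h(t)-h(t-1)\},$$

$$g_t=\frac{f_t+h_t}{2},\qquad \Gamma(r)=\frac14\int_0^r g_{\lceil z^2\rceil}\,dz .$$

The sequence $g_t$ lies in $[0,1]$ and is nonincreasing by concavity.

> **Algorithm 1: MarginPredict.** *Inputs:* $\epsilon,f,h$.
>
> For epochs $\kappa=1,2,\dots$:
>
> 1. Let $s$ be the first round of the epoch. Set $D_s=3$ and
> $$\psi(r)=\min\Big\{1,\ \frac{f(0)}{10\kappa(\kappa+1)}\,e^{\Gamma(r)-\Gamma(\sqrt s)}\Big\}.$$
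> 2. In round $t$, predict with probability $u_t=\psi(\max\{D_t,\sqrt t\})$.
> 3. Observe $l_t$ and let $y_t=x_t-h_t$. If $D_t+y_t<2$, end the epoch. Otherwise set $D_{t+1}=D_t+y_t$ and return to step 2 for the next round.

We write $u_t$ for these probabilities because Section 4 uses them as a component.

### 3.1 Validity

The algorithm spends only half of its allowance.

**Theorem 3.1.** *For every loss sequence and every $T$,*

$$\sum_{t\le T}u_t(l_t-\epsilon)\le\frac12 f\Big(\sum_{t\le T}u_t\Big).$$

*In particular, MarginPredict is $f$-valid.*

The proof uses a potential. Within an epoch, for $d\ge0$, let

$$H_t(d)=\int_0^d\psi(\max\{z,\sqrt t\})\,dz\ \ge 0 .$$

Since $D_t\ge2$ and $y_t\in[-2,1]$, we always have $D_t+y_t\ge0$.

**Lemma 3.2.** *In every round of the epoch, $H_{t+1}(D_t+y_t)-H_t(D_t)\le u_t(y_t+g_t)$.*

*Proof.* The function $\psi$ is nondecreasing and Lipschitz. It satisfies $\psi(z+a)\le e^{a/4}\psi(z)$ for $a\ge0$, and $\psi'(z)\le g_t\psi(z)/4$ for almost every $z\ge\sqrt t$.

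We first change the argument of $H_t$. We have $H_t'(D_t)=u_t$, and $H_t''\le\frac14e^{1/4}g_tu_t$ almost everywhere on $[0,D_t+1]$. Taylor's formula and $y_t^2\le4$ give

$$H_t(D_t+y_t)-H_t(D_t)\le u_ty_t+\tfrac12e^{1/4}g_tu_t. \tag{2}$$

Next we change the time. The integrands of $H_{t+1}$ and $H_t$ differ only for $z<\sqrt{t+1}$, and there by at most $\psi(\sqrt{t+1})-\psi(\sqrt t)$. Since $\psi(\sqrt t)\le u_t$, every $d\ge0$ satisfies

$$H_{t+1}(d)-H_t(d)\le\sqrt{t+1}\,\big(\sqrt{t+1}-\sqrt t\big)\,\tfrac14e^{1/4}g_tu_t\le\tfrac14e^{1/4}g_tu_t. \tag{3}$$

Add (2) and (3), and use $\frac34e^{1/4}<1$. ∎

*Proof of Theorem 3.1.* Epoch $\kappa$ starts with potential

$$H_s(3)\le3\psi(\sqrt s+2)\le\frac{3e^{1/2}f(0)}{10\kappa(\kappa+1)}\le\frac{f(0)}{2\kappa(\kappa+1)}.$$

These values sum to at most $f(0)/2$, and all final potentials are nonnegative. Summing Lemma 3.2 over the rounds of all epochs gives

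$$-\frac{f(0)}2\le\sum_{t\le T}u_t(y_t+g_t)\le\sum_{t\le T}u_tx_t+\frac12\sum_{t\le T}u_tf_t. \tag{4}$$

Let $U_t=\sum_{s\le t}u_s$. Since $U_{t-1}\le t-1$ and $U_t\le t$, concavity gives $u_tf_t\le f(U_t)-f(U_{t-1})$. The last sum in (4) is thus at most $f(U_T)-f(0)$, and the theorem follows. ∎

### 3.2 Efficiency

The relevant condition is

$$\sum_{t\ge1}\frac{f(t)+h(t)}{t^{3/2}}=\infty. \tag{5}$$

**Theorem 3.3.** *If (5) holds, then on every sequence with margin $h$, MarginPredict has $u_t=1$ for all sufficiently large $t$.*

*Proof.* The $y_t$ of each completed epoch sum to less than $-1$. On the other hand, $\sum_{s\le t}y_s\ge S_t-h(t)$ is bounded below. So some epoch never ends. In that epoch $u_t\ge\psi(\sqrt t)$, and it suffices to show that $\Gamma(\sqrt t)\to\infty$.

Let $F=f+h$. Its increments are at most $F(1)$, so

$$2g_s\ge\min\{1,F(s)-F(s-1)\}\ge\frac{F(s)-F(s-1)}{1+F(1)}.$$

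By (1) and (5),

$$\Gamma(\sqrt t)=\frac14\sum_{s\le t}g_s\big(\sqrt s-\sqrt{s-1}\big)\ge\frac18\sum_{s\le t}\frac{g_s}{\sqrt s}\to\infty .\qquad ∎$$

### 3.3 Optimality

When (5) fails, a valid algorithm can be made to refuse almost everything, even with 0–1 losses.

**Theorem 3.4.** *Suppose the series in (5) converges. For every $f$-valid meta-algorithm and every $\delta>0$, there is a fixed sequence of losses in $\{0,1\}$ on which*

$$S_t-h(t)\to\infty\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{T^*}{T}\le\frac{\delta}{1-\epsilon}.$$

Let $Q$ be the law of independent Bernoulli$(\epsilon)$ losses, under which $S_t$ is a martingale. We need a classical estimate.

**Lemma 3.5.** *Let $\zeta_b=\min\{t:S_t+b<0\}$. For $b,t\ge1$, we have $Q(\zeta_b\ge t)\le 8b/(\sigma^2\sqrt t)$.*

*Proof.* We may assume $b\le\sqrt t$. Let $\eta$ be the exit time of $S+b$ from $[0,\sqrt t]$. Up to time $\eta$, the martingale $S+b+1$ stays in $[0,\sqrt t+2]$. By optional stopping, the exit is at the top with probability at most $(b+1)/\sqrt t$, and

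$$\sigma^2\,\mathbb E\eta\le\mathbb E(S_\eta+b+1)^2\le(\sqrt t+2)(b+1).$$

If $\zeta_b\ge t$, then either the exit is at the top or $\eta\ge t$. By Markov's inequality, the total probability is at most $(b+1)(1+3/\sigma^2)/\sqrt t$. ∎

*Proof of Theorem 3.4.* Let $\tilde h(t)=h(t)+t^{1/4}$ and $F=f+\delta\tilde h$, so that $\sum_tF(t)t^{-3/2}<\infty$. For $b>1+h(0)$, define

$$\zeta=\min\{t:S_t+b<\tilde h(t)\}\le\zeta_b .$$

Then

$$\frac{\mathbb E_QF(\zeta)}b=\frac{F(0)}b+\sum_{t\ge1}\big(F(t)-F(t-1)\big)\frac{Q(\zeta\ge t)}b .$$

This tends to $0$ as $b\to\infty$, by Lemma 3.5, (1) and dominated convergence. Fix $b$ with $\mathbb E_QF(\zeta)<\delta b$.

For each binary history, put

$$W_t=\sum_{s\le t}w_sx_s,\qquad G_t=\mathbb E_Q[F(\zeta)\mid l_1,\dots,l_t],\qquad Z_t=\delta(S_t+b)-W_t-G_t .$$

Then $Z_0>0$. Validity and the monotonicity of $f$ give $W_t\ge-f(t)$.

Given $l_1,\dots,l_{t-1}$, let $d_t$ be the value of $G_t$ at $l_t=0$ minus its value at $l_t=1$. The martingale property gives $G_t-G_{t-1}=d_tx_t$. Changing a loss from $1$ to $0$ can only delay $\zeta$, so $d_t\ge0$. Thus

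$$Z_t-Z_{t-1}=(\delta-w_t-d_t)\,x_t .$$

Choose $l_t=1$ if $w_t+d_t>\delta$, and $l_t=0$ otherwise. This defines a sequence that does not depend on the algorithm's coin tosses. Along it,

$$Z_t-Z_{t-1}\ge(1-\epsilon)(w_t-\delta)_+, \tag{6}$$

so $Z_t>0$ for all $t$.

If $\zeta=t$ on this sequence, then $G_t=F(t)$ and

$$Z_t=\delta\big(S_t+b-\tilde h(t)\big)-\big(W_t+f(t)\big)<0,$$

a contradiction. Hence $S_t\ge h(t)+t^{1/4}-b$ for all $t$, which is the first claim.

Since $\zeta>T$, we have $G_T\ge f(T)\ge-W_T$, and so $Z_T\le\delta(\epsilon T+b)$. Summing (6) gives

$$(1-\epsilon)(T^*-\delta T)\le\delta(\epsilon T+b),$$

which implies the second claim. ∎

Theorems 3.1, 3.3 and 3.4 together give our main result.

**Corollary 3.6.** *The following are equivalent.*

1. *Some $f$-valid meta-algorithm has $w_t=1$ for all large $t$ on every sequence with margin $h$.*
2. *Some $f$-valid meta-algorithm has $T^*/T\to1$ on every sequence with margin $h$.*
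3. $\sum_t(f(t)+h(t))\,t^{-3/2}=\infty$.

The table in Section 1.2 follows. The functions $\sqrt t/\log^{a}t$ are concave and increasing for large $t$, and we extend them to small $t$ by a tangent line. Taking $f\equiv c$ also improves the variance form $O(\sqrt{1+V^*})$ of the bound in [1].

**Remark.** As in [1], validity averages over the decision to predict. It also controls realized losses. Let $I_t$ indicate a prediction, and suppose $l_t$ is fixed before $I_t$ is drawn. For $0<\eta\le1$, the process $\exp(\eta\sum_{t\le T}(I_t-w_t)(l_t-\epsilon)-\eta^2V^*)$ is a supermartingale, because $e^z\le1+z+z^2$ for $|z|\le1$. By Ville's inequality and a union bound, with probability at least $1-\delta$,

$$\sum_{t\le T}I_t(l_t-\epsilon)\le f(T^*)+2^{-k}V^*+2^k\log\frac{k(k+1)}\delta\qquad\text{for all integers }T,k\ge1 .$$

## 4 Adaptive MarginPredict

MarginPredict is built for thin margins and can be slow when the base predictor suddenly improves. We therefore add a second layer, which reconsiders the refusals of the first.

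Choose $c>0$ and $\gamma\in[0,1)$ with $f(z)\ge c(1+z)^\gamma$ for all $z\ge0$. The choice $\gamma=0$, $c=f(0)$ is always available. Set

$$m=\frac1{1-\gamma},\qquad\beta=\min\Big\{1,\frac{c}{m2^{m+1}}\Big\}^m,\qquad\pi(z)=\frac1{(z+e)\log^2(z+e)} .$$

The function $\pi$ is decreasing and $\int_0^\infty\pi=1$.

We keep one CUSUM statistic for each pair of integers $j=(i,k)$ with $k\ge1$ and $1\le i\le k^2$. Its parameters are

$$\lambda_j=\frac{e^{-i/k}}{1-\epsilon},\qquad\nu_j=\frac1{k^3(k+1)},\qquad\phi_j(z)=\int_0^{z_+}e^{\lambda_j(z-r)}\,m(1+r)^{m-1}\,dr .$$

Note that $\sum_j\nu_j=1$.

> **Algorithm 2: Adaptive MarginPredict.** *Inputs:* $\epsilon,f,h,c,\gamma$.
>
> Set $M_{j,0}=0$ for all $j$. For $t=1,2,\dots$:
>
> 1. Obtain $u_t$ from Algorithm 1. Set $\theta_t=1-u_t$, $\ \Theta_t=\sum_{s\le t}\theta_s$, and $b_{j,t}=\beta\nu_jk^{-2m}\pi(\Theta_t)$.
> 2. Predict with probability $w_t=u_t+\theta_tv_t$, where
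> $$v_t=\min\Big\{1,\sum_jb_{j,t}\,\phi_j(M_{j,t-1})\Big\}.$$
> 3. Observe $l_t$. For each $j$ with $k\le1+\log t$, set
> $$M_{j,t}=\big(M_{j,t-1}+\lambda_j^{-1}\log(1+\lambda_j\theta_tx_t)\big)_+ .$$
> The other statistics stay at $0$.

At most $(1+\log t)^3$ statistics are active in round $t$.

### 4.1 Validity

**Theorem 4.1.** *Adaptive MarginPredict is $f$-valid. If (5) holds, then on every sequence with margin $h$ it has $w_t=1$ for all large $t$.*

Let $\Phi_j(z)=\int_{-\infty}^z\phi_j$. This function is convex, nonnegative and continuously differentiable, and it vanishes for $z\le0$.

**Lemma 4.2.** *For $z\in\mathbb R$ and $y\in[\epsilon-1,\epsilon]$,*

$$\Phi_j\big(z+\lambda_j^{-1}\log(1+\lambda_jy)\big)\le\Phi_j(z)+y\,\phi_j(z)+m2^mk^2y^2\,(1+\phi_j(z))^\gamma .$$

*Proof.* Drop the index $j$, and let $\tilde z=z+\lambda^{-1}\log(1+\lambda y)$. Then $\tilde z\le z+1$ and $1+\lambda y\ge1-e^{-1/k}\ge1/(2k)$.

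As a function of $y$, the left side has the Lipschitz derivative $\phi(\tilde z)/(1+\lambda y)$. Its second derivative is, almost everywhere,

$$\frac{\phi'(\tilde z)-\lambda\phi(\tilde z)}{(1+\lambda y)^2}=\frac{m(1+\tilde z_+)^{m-1}\,\mathbf 1\{\tilde z>0\}}{(1+\lambda y)^2}\le m2^{m+1}k^2(1+z_+)^{m-1}.$$

Also $1+\phi(z)\ge(1+z_+)^m$ and $m\gamma=m-1$. Taylor's formula at $y=0$ completes the proof. ∎

*Proof of Theorem 4.1.* The second claim follows from Theorem 3.3 and $w_t\ge u_t$.

For the first claim we must account for the cap on $v_t$. We shift all statistics by a common amount, much as weights are normalized in multi-scale expert algorithms [17]. Define

$$\Psi_t=\min_{a\ge0}\Big\{a+\sum_jb_{j,t}\,\Phi_j(M_{j,t-1}-a)\Big\}.$$

Then $\Psi_t\ge0$ and $\Psi_1=0$.

The objective is convex in $a$. If its derivative at $0$ is nonnegative, let $a_t=0$. Otherwise let $a_t$ be a zero of the derivative. In both cases $a_t$ is a minimizer, and with $\phi_{j,t}=\phi_j(M_{j,t-1}-a_t)$ we have

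$$\sum_jb_{j,t}\,\phi_{j,t}=v_t. \tag{7}$$

Bound $\Psi_{t+1}$ by evaluating its objective at $a_t$ and using $b_{j,t+1}\le b_{j,t}$. The positive part in step 3 has no effect, since $\Phi_j(z_+-a)=\Phi_j(z-a)$ for $a\ge0$. Inactive statistics contribute zero. Lemma 4.2 with $y=\theta_tx_t$, together with $y^2\le\theta_t$ and (7), gives

$$\Psi_{t+1}-\Psi_t\le\theta_tv_tx_t+m2^m\sum_j\theta_t\,b_{j,t}\,k^2(1+\phi_{j,t})^\gamma. \tag{8}$$

The weights $p_{j,t}=\nu_j\theta_t\pi(\Theta_t)$ have total mass at most $\int_0^\infty\pi=1$. Summing (8) and using $k^{2-2m}=(k^{-2m})^\gamma$, we obtain

$$\begin{aligned}\sum_{t\le T}\theta_tv_t(l_t-\epsilon)&\le m2^m\beta\sum_{t\le T}\sum_jp_{j,t}\big(1+k^{-2m}\phi_{j,t}\big)^\gamma\\&\le m2^m\beta\Big(1+\frac1\beta\sum_{t\le T}\theta_tv_t\Big)^\gamma\\&\le m2^m\beta^{1/m}(1+T^*)^\gamma\ \le\ \tfrac12f(T^*).\end{aligned}$$

The second line uses Jensen's inequality and (7), and the third uses the choice of $\beta$. Theorem 3.1 bounds the contribution of the $u_t$ by another $f(T^*)/2$. ∎

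### 4.2 Efficiency

Fix an integer $\tau\ge0$ and a gap $\Delta\in(0,\epsilon]$. Consider random losses that are arbitrary up to some fixed time $s\le\tau$ and then satisfy

$$\mathbb E[l_t\mid l_1,\dots,l_{t-1}]\le\epsilon-\Delta\qquad\text{for all }t>s .$$

Let $R(\tau,\Delta)$ be the supremum of $\mathbb E\sum_{t>s}(1-w_t)$ over all such $s$ and all such laws. Write

$$n=\tau+\lceil16/\Delta^2\rceil,\qquad\ell=\log n,\qquad K=\mathrm{kl}(\epsilon-\Delta\,\|\,\epsilon),\qquad\Lambda=\big(\log(n\Delta^m)\big)_+ .$$

Since $n\ge17$, we have $\ell>2.8$ and $\log\ell>1$. From here on, $C$ and the constants in $O(\cdot)$ depend only on $\epsilon$, $c$ and $\gamma$.

**Theorem 4.3.** *For all $\tau$ and $\Delta$, Adaptive MarginPredict satisfies*

$$R(\tau,\Delta)\le\frac{\Lambda+C\log\log n}{K}.$$

*Proof.* The bound increases with $\tau$, so we may take $s=\tau$. Rounds $\tau+1,\dots,n$ contribute $O(1/K)$. For the later rounds we follow a single statistic.

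*Choice of the statistic.* Let $k=\lceil\ell\rceil$ and $i=\lfloor k\log(\epsilon/\Delta)\rfloor+1$. Then $1\le i\le k\ell/2+1\le k^2$, and $j=(i,k)$ is active from round $n$ on. Its parameter is $\lambda=r\Delta/\sigma^2$ for some $r$ with $1-1/\ell\le r<1$.

Let $\xi_t=\log(1+\lambda\theta_tx_t)$, and write $\mathbb E_{t-1}$ for expectation given the past. We claim that, for $t>n$,

$$\mathbb E_{t-1}\,\xi_t\ge r\theta_tK,\qquad\mathbb E_{t-1}\,e^{-\xi_t/2}\le e^{-\theta_t\Delta^2/4}. \tag{9}$$

Both $-\xi_t$ and $e^{-\xi_t/2}$ are convex and nondecreasing in $l_t$. It therefore suffices to consider a Bernoulli loss with mean $p=\epsilon-\Delta$. In that case $e^{\xi_t}=1-r\theta_t+r\theta_tX$, where $X$ is the likelihood ratio of Bernoulli$(p)$ to Bernoulli$(\epsilon)$. We have $\mathbb E\log X=K$ and

$$\mathbb EX^{-1/2}=\sqrt{p\epsilon}+\sqrt{(1-p)(1-\epsilon)}\le\sqrt{1-\Delta^2}\le1-\Delta^2/2 .$$

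Convexity and $r\ge1/2$ now give (9).

*A threshold for predicting.* Let $A_t=\sum_{n<s\le t}\theta_s$ and $\omega=3/(n\ell)$. Note that $\omega\le\min\{K/\ell,\Delta^2/4\}$.

For $t>n$ we have $\Theta_t\le n\ell+A_{t-1}$. The function $\log(1/\pi(z))$ is increasing with derivative at most $3/z$. Hence

$$\log(1/b_{j,t})\le\log n+O(\log\ell)+\omega A_{t-1}.$$

Restricting the integral that defines $\phi_j$ to $[0,1/\lambda]$ shows that $\phi_j(z)\ge\lambda^{-m}e^{\lambda z-1}$ when $\lambda z\ge1$. So there is a deterministic $B=\Lambda+O(\log\ell)$, with $B\ge1$, such that $v_t=1$ whenever $\lambda M_{j,t-1}\ge B+\omega A_{t-1}$.

Put $Y_t=\sum_{n<s\le t}\xi_s-\omega A_t$. Since $\lambda M_{j,t}\ge\sum_{n<s\le t}\xi_s$, we conclude that

$$1-w_t\le\theta_t\,\mathbf 1\{Y_{t-1}<B\}\qquad(t>n). \tag{10}$$

*Refusals before the first crossing.* Let $N$ be the first $t>n$ with $Y_t\ge B$, possibly infinite. The increments of $Y$ are bounded, are at most $\log(1/(1-\epsilon))$, and by (9) have conditional mean at least $(1-2/\ell)K\theta_t$. Optional stopping and monotone convergence give

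$$\mathbb EA_N\le\frac{B+O(1)}{(1-2/\ell)K}\le\frac{B+O(1)}K,$$

where we used $B=O(\ell)$. This bounds the expected refusals in rounds $n+1,\dots,N$.

*Refusals after the first crossing.* On $\{N<\infty\}$, (9) shows that

$$\exp\Big(-\tfrac12(Y_t-Y_N)+\tfrac{\Delta^2}8(A_t-A_N)\Big),\qquad t\ge N,$$

is a supermartingale. Let $A^\dagger$ be the supremum of $A_t-A_N$ over the times $t\ge N$ with $Y_t<B$, or $0$ if there are none. Ville's inequality gives $\Pr(A^\dagger>z)\le e^{-z\Delta^2/8}$.

By (10), $\sum_{t>N}(1-w_t)\le1+A^\dagger$. Its expectation is at most $1+8/\Delta^2=O(1/K)$. Adding the three contributions proves the theorem. ∎

### 4.3 Optimality

**Theorem 4.4.** *Let $f(z)=c(1+z)^\gamma$. Every $f$-valid meta-algorithm, even one that knows $\tau$ and $\Delta$, satisfies*

$$R(\tau,\Delta)\ge\frac{\Lambda-C\log\log n}{K}.$$

*Proof.* Let $p=\epsilon-\Delta$, $\delta=(1-\epsilon)\Delta/\ell$ and $q=\epsilon+\delta$. Then

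$$\mathrm{kl}(p\,\|\,q)-K=\int_\epsilon^q\frac{z-p}{z(1-z)}\,dz\le\frac{4\delta\Delta}{\sigma^2}=O(K/\ell). \tag{11}$$

Let $Q$ now be the law of independent Bernoulli$(q)$ losses. Validity and Jensen's inequality give $\delta\,\mathbb E_QT^*\le c(1+\mathbb E_QT^*)^\gamma$ for every $T$. Therefore

$$\mathbb E_Q\sum_{t\ge1}w_t\le U:=\Big(\frac{c+1}\delta\Big)^m .$$

Let $J=\lceil\ell^2/\Delta^2\rceil$. Consider the disjoint blocks $(s,s+J]$ with $s\in\{0,J,2J,\dots\}$ and $s\le\tau$. There are at least $(\tau+J)/(2J)\ge n/(6J)$ of them. So one of them has $\mathbb E_Q\sum_{s<t\le s+J}w_t\le6UJ/n$.

For this block, let $\mathcal E$ be the event that $\sum_{s<t\le s+J}w_t\ge\Delta^{-2}$. By Markov's inequality,

$$Q(\mathcal E)\le\frac{12U\ell^2}n=:e^{-\Lambda'},\qquad\text{where }\Lambda'=\log(n\Delta^m)-O(\log\ell)\text{ and }\Lambda'\le\ell .$$

If $\Lambda'\le\log2$, then $\Lambda=O(\log\ell)$ and there is nothing to prove. Assume otherwise.

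Let $P$ make the losses independent, Bernoulli$(q)$ up to time $s$ and Bernoulli$(p)$ afterwards. Let $N$ be the least $a\le J$ with $\sum_{s<t\le s+a}w_t\ge\Delta^{-2}$, and let $N=J$ if there is none. The event $\mathcal E$ is determined at the stopping time $s+N$, and $P(\mathcal E)\ge1-\mathbb E_PN/J$.

By Wald's identity, the relative entropy of $P$ to $Q$ up to time $s+N$ is $\mathrm{kl}(p\,\|\,q)\,\mathbb E_PN$. The data-processing inequality gives

$$\mathrm{kl}(p\,\|\,q)\,\mathbb E_PN\ge\mathrm{kl}\big(P(\mathcal E)\,\|\,Q(\mathcal E)\big)\ge\Big(1-\frac{\mathbb E_PN}J\Big)\Lambda'-\log2 .$$

Using (11) and $\Lambda'/J\le K/\ell$, we obtain

$$K\,\mathbb E_PN\ge\frac{\Lambda'-\log2}{1+O(1/\ell)}\ge\Lambda'-O(1).$$

Finally, $\sum_{s<t\le s+N}(1-w_t)\ge N-\Delta^{-2}-1$, and $\Delta^{-2}+1=O(1/K)$. ∎

Evaluating $\Lambda$ in two limits gives the exact constants.

**Corollary 4.5.** *Let $f(z)=c(1+z)^\gamma$. The infimum of $R(\tau,\Delta)$ over $f$-valid meta-algorithms has the following asymptotics, and Adaptive MarginPredict attains both.*

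1. *For fixed $\Delta$ and $\tau\to\infty$, it is $(1+o(1))\log\tau/K$, for every $\gamma<1$.*
2. *For $\tau=0$, $\gamma<1/2$ and $\Delta\to0$, it is*

$$(1+o(1))\,\frac{1-2\gamma}{1-\gamma}\cdot\frac{2\epsilon(1-\epsilon)}{\Delta^2}\,\log\frac1\Delta .$$

After a late change, then, a constant excess costs no more refusals to first order than the square-root excess of [1]. Unlike the weight-shifting variant in [1], which is tuned to $T$, Algorithm 2 needs no horizon.

## 5 Conclusion

In the model of SafePredict, allowance and margin are interchangeable. Refusals can be made to stop exactly when $f+h$ passes the Dvoretzky–Erdős test, and MarginPredict stops them in every such case. Its adaptive version also recovers from a change point with the optimal leading number of refusals.

Our results are theoretical, and the numerical constants in the algorithms have not been tuned. We leave open the exact $\log\log n$ term in Theorems 4.3 and 4.4, and the corresponding trade-off when refused rounds give no feedback.

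## References

[1] M. A. Kocak, D. Ramirez, E. Erkip and D. E. Shasha, "SafePredict: A meta-algorithm for machine learning that uses refusals to guarantee correctness," arXiv:1708.06425, 2017.

[2] C. K. Chow, "On optimum recognition error and reject tradeoff," *IEEE Trans. Inf. Theory*, 1970.

[3] E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman, "Regret to the best vs. regret to the average," *Machine Learning*, 2008.

[4] M. Kapralov and R. Panigrahy, "Prediction strategies without loss," *NIPS*, 2011.

[5] A. Sani, G. Neu and A. Lazaric, "Exploiting easy data in online optimization," *NIPS*, 2014.

[6] A. Andoni and R. Panigrahy, "A differential equations approach to optimizing regret trade-offs," arXiv:1305.1359, 2013.

[7] M. Lee, Y. Jung and S. Park, "Online conformal abstention under adversarial bandit feedback," arXiv:2506.14067.

[8] H. Khosravi and X. Huo, "Conformal selective acting: Anytime-valid risk control for RLVR-trained LLMs," arXiv:2605.20270, 2026.

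[9] A. Dvoretzky and P. Erdős, "Some problems on random walk in space," *Proc. Second Berkeley Symposium*, 1951.

[10] P. E. Greenwood and A. A. Novikov, "One-sided boundary crossing for processes with independent increments," *Theory Probab. Appl.*, vol. 31.

[11] D. Denisov and V. Wachtel, "Exact asymptotics for the instant of crossing a curve boundary by an asymptotically stable random walk," arXiv:1403.5918, 2014.

[12] G. Shafer and V. Vovk, *Game-Theoretic Foundations for Probability and Finance*, Wiley, 2019.

[13] E. S. Page, "Continuous inspection schemes," *Biometrika*, 1954.

[14] J. Shin, A. Ramdas and A. Rinaldo, "E-detectors: A nonparametric framework for sequential change detection," arXiv:2203.03532, 2022.

[15] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, 1998.

[16] A. Ram and A. Ramdas, "Asymptotically optimal sequential change detection for bounded means," arXiv:2602.05272, 2026.

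[17] L. Chen, H. Luo and C.-Y. Wei, "Impossible tuning made possible: A new expert algorithm and its applications," arXiv:2102.01046, 2021.
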